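\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\zg}{z_{\rm g}}
\newcommand{\zb}{z_{\rm b}}
\newcommand{\zi}{z_{\rm i}}

\title{\bf The Value of an Exploratory Policy\\ in Online Sparse Reinforcement Learning}
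\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao, Lattimore, Szepesv\'ari and Wang showed that in an $s$-sparse linear Markov decision process (MDP), a learner who is given an exploratory policy can achieve regret $\tilde O(s^{2/3}N^{2/3})$ over $N$ episodes. We determine how far this can be improved. With $A$ actions and a polynomially large ambient dimension, the minimax regret is
\[
\min\big\{N,\ \ s^{2/3}N^{2/3},\ \ s^{3/5}A^{1/5}N^{3/5},\ \ s\sqrt{AN}\big\},
\]
up to logarithms and powers of the horizon. The known rate is therefore optimal only for $s^2\lesssim N\lesssim A^3/s$, a range that is empty when $A\ll s$. The minimax number of episodes for finding an $\eps$-optimal policy is $s^{3/2}\min\{s,A\}^{1/2}/\eps^2$. We also prove that if the exploratory policy exists but is not given, then regret can stay linear for $s^2A$ episodes, which is tight. With two actions, learning thus begins after at most $s$ rounds in a contextual bandit, after $s^{3/2}$ episodes in an MDP with an exploratory policy in hand, and after $s^2$ episodes when that policy has to be found.
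\end{abstract}

\section{Introduction}

There are two known ways to remove the polynomial dependence on the ambient dimension $d$ from the regret of online reinforcement learning (RL) in a sparse linear MDP. The first uses well-conditioned data. \citet{hao2021online} assume that the learner is handed a policy whose feature covariance is well conditioned. They run it, fit a sparse model and commit, which gives regret $\tilde O(s^{2/3}N^{2/3})$ for any number of actions. The second uses a small action set. The transition kernel has rank at most $s$, so with $A$ actions general-purpose exploration gives regret $\tilde O(s\sqrt{AN})$ with no assumption on conditioning \citep{xie2023role}.

When $A=2$, the second bound is the better one whenever either is nontrivial. The lower bound of \citet{hao2021online}, which shows that an exploratory policy can be hard to find, also relies on having at least $d$ actions. These facts suggest that an exploratory policy is only a remedy for large action sets, and that one should use whichever of the two methods has the smaller bound. This leads to the question we study:
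\begin{center}
\emph{How much is an exploratory policy worth when there are $A$ actions?}
\end{center}

It turns out that the two methods together are polynomially better than either alone. After $n_0$ exploratory episodes, each Bellman backup is known up to an $\ell_1$ ball of radius $\rho\approx s/\sqrt{n_0}$. Committing at this point loses $\rho$ per episode. At resolution $\eps$, however, the ball has only $m\approx\rho^2/\eps^2$ degrees of freedom, which can be far fewer than $s$. We show that they can be learned online for a total regret of about
\begin{equation}\label{eq:tradeoff}
n_0+\sqrt{sAmN}+\frac{sN}{\sqrt{n_0m}}\,.
\end{equation}
Balancing the three terms gives $(s^3AN^3)^{1/5}$. Our main result is that no algorithm improves on this trade-off.

\paragraph{Contribution}
Let $C$ be a lower bound on the restricted eigenvalue of the exploratory policy, and define
\begin{equation}\label{eq:rates}
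\begin{split}
\Psi(C)&=\min\Big\{N,\ \Big(\frac{s^2N^2}{C}\Big)^{1/3},\ \Big(\frac{s^3AN^3}{C}\Big)^{1/5},\ s\sqrt{AN}\Big\},\\
\Gamma(C)&=\min\Big\{\frac{s^2}{C},\ \Big(\frac{s^3A}{C}\Big)^{1/2},\ s^2A\Big\}.
\end{split}
\end{equation}
The following statements hold up to logarithms and powers of the horizon $H$. The lower bounds need only a polylogarithmic horizon and a dimension polynomial in $s$ and $A$.
\begin{itemize}
\item Even when the exploratory policy is given, every learner has worst-case regret at least $\Psi(C)$ and needs $\Gamma(C)/\eps^2$ episodes to find an $\eps$-optimal policy (Theorem~\ref{thm:lower}). The hard parameter is hidden at two scales, one for each source of data.
\item Both rates are attained (Theorem~\ref{thm:upper}). To our knowledge, the $N^{3/5}$ regret and the $s^{3/2}$ sample complexity are new as upper bounds and as lower bounds.
\item If an exploratory policy exists but is not given, then regret can be linear for $s^2A$ episodes (Theorem~\ref{thm:lock}). Finding such a policy is therefore a real obstacle already with two actions.
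\end{itemize}

\subsection{Related work}

\citet{hao2021online} introduced the online problem and left open whether their upper bound is tight. For sparse linear bandits, \citet{hao2020high} discovered the $N^{2/3}$ rate, and \citet{jang2022popart} proved matching bounds of order $(s^2N^2/C)^{1/3}$ in the data-poor regime. Their hard instances have a number of actions at least exponential in $s$. \citet{kim2024doubly} study sparse MDPs in terms of the restricted eigenvalue of the \emph{uniform} policy, which can be much smaller than that of a given exploratory policy. \citet{golowich2024exploring} give a polynomial-time algorithm with sample complexity $\mathrm{poly}(s,A,H,1/\eps,\log d)$ under norm bounds.

The term $s\sqrt{AN}$ in our upper bound is known. It follows from the coverability analysis by \citet{xie2023role} of the GOLF algorithm \citep{jin2021bellman}, because low-rank MDPs are coverable \citep{chen2019information}. A recent preprint \citep{lowrank2026} shows that rank $\times$ actions $\times$ log-cardinality is the worst-case order of the sample complexity over finite classes of low-rank MDPs. Theorem~\ref{thm:lock} exhibits the same product for the sparse linear class, under the promise that an exploratory policy exists.

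Several of our tools are borrowed. The last phase of our algorithm is GOLF with the disagreement-based regression of \citet{amortila2024mitigating}. We reprove its guarantee because we need to allow a small set on which the approximation fails. We compress $\ell_1$ balls by Maurey's sampling argument \citep{pisier1981,zhang2002covering}. The lower bounds draw on the facts that, in high dimension, detecting a sparse signal \citep{ingster2010detection} and estimating the sum of its coordinates \citep{cai2017confidence,collier2017minimax} are about as hard as estimating the signal. Using a tree to create many arms is standard \citep{domingues2021episodic}. The costly informative state comes from \citet{hao2020high,hao2021online}.

\section{Preliminaries}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector and $\delta_z$ for a point mass. The smallest eigenvalue is $\sigma_{\min}$, and $\Pi_{[a,b]}$ is projection onto $[a,b]$. The letters $c,c_0,c_1,c_2$ denote positive universal constants. We set $\ell=\log(sA)$ and $\Lambda=\log(2dAHN)$.

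\subsection{Problem definition}

\paragraph{Episodic MDP.} An MDP has a finite state space $\cX$, actions $[A]$ with $A\ge2$, horizon $H$, kernel $P$, initial distribution $\xi_0$ and a known reward $r:\cX\times[A]\to[0,1]$. The value of a policy $\pi$ is $v^\pi=\E^\pi[\sum_{h=1}^Hr(x_h,a_h)]$, and $v^*=\max_\pi v^\pi$. For $f:\cX\times[A]\to\R$ let
\[
V_f(x)=\max_af(x,a),\qquad [\cT f](x,a)=r(x,a)+\sum_{x'}P(x'|x,a)V_f(x').
\]

\paragraph{Cumulative regret.} Before episode $n$ the learner chooses a policy $\pi_n$ based on the earlier episodes. Its expected regret is $\E[R_N]=\E\sum_{n=1}^N(v^*-v^{\pi_n})$. We also consider learners that output a policy $\hat\pi$ after $N$ episodes and are judged by $\E[v^*-v^{\hat\pi}]$. Episodes spent running an exploratory policy count in both cases.

\subsection{Sparse linear MDPs}

The learner knows a feature map $\phi:\cX\times[A]\to[-1,1]^d$. The next two definitions follow \citet{hao2021online}.

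\begin{definition}[\bf Sparse linear MDP]
For $s\le d$, the MDP is \emph{$s$-sparse} if $P(x'|x,a)=\phi(x,a)^\top\psi(x')$, where the vectors $\psi(x')\in\R^d$ are all supported on one set of at most $s$ coordinates.
\end{definition}

\begin{definition}[\bf Exploratory policy]
Let $\Sigma^\pi=\E^\pi[\frac1H\sum_{h=1}^H\phi(x_h,a_h)\phi(x_h,a_h)^\top]$. The policy $\pi$ is \emph{$C$-exploratory} if $w^\top\Sigma^\pi w\ge C\|w_I\|_2^2$ whenever $|I|\le s$ and $\|w_{I^c}\|_1\le3\|w_I\|_1$.
\end{definition}

Necessarily $C\le1$. The upper bound uses only this restricted eigenvalue condition. The hard instances satisfy the stronger condition $\sigma_{\min}(\Sigma^\pi)\ge C$ for a stationary $\pi$, and their rewards are linear in the active features.

\section{Hardness with a given number of actions}\label{sec:lower}

In both theorems below, $\cX$, $\phi$, $r$ and $\xi_0$ are fixed in advance and known. Only the kernel depends on the learner.

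\begin{theorem}[\bf Lower bound when the exploratory policy is given]\label{thm:lower}
Let $s\ge256$, $d\ge c_0A^2s^5$, $H\ge2\lceil\log_As\rceil+4$, $0<C\le1/(16H)$ and $N\ge1$. There are a stationary policy $\pi_e$ and a family of $s$-sparse MDPs, each with $\sigma_{\min}(\Sigma^{\pi_e})\ge C$, such that for every learner that knows $\pi_e$:
\begin{enumerate}
\item[(a)] some member of the family has $\E[R_N]\ge cH\,\Psi(16HC)/\sqrt\ell$;
\item[(b)] some member of the family has $\E[v^*-v^{\hat\pi}]\ge cH\min\{1,\sqrt{\Gamma(16HC)/N}\}/\sqrt\ell$.
\end{enumerate}
\end{theorem}

Note that $\Psi(16HC)\ge(16H)^{-1/3}\Psi(C)$ and $\Gamma(16HC)\ge\Gamma(C)/(16H)$. If $A$ is at least a fixed power of $s$, then $H$ and $C$ may be taken to be constants.

\begin{theorem}[\bf Lower bound when the exploratory policy only exists]\label{thm:lock}
Let $s\ge c_0\ell^4$, $d\ge c_0A^2s^5$, $H\ge c_0\ell^3$ and $N\le s^2A/(c_0\ell^9)$. For every learner there is an $s$-sparse MDP that has a stationary policy $\pi_e$ with $\sigma_{\min}(\Sigma^{\pi_e})\ge1/(c_0H\ell^4)$, and on which $\E[R_N]\ge HN/8$.
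\end{theorem}

The first two steps of the next proof are shared by both theorems. The information-theoretic calculation is in Appendix~\ref{app:game}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Among about $sA$ arms, one has a payoff that depends on a random context, through a parameter $\theta$ made of $m$ groups of $B$ coordinates. When the arm is pulled, the coordinates in a group act together, and the learner has to detect $m$ spikes of size $\eps/\sqrt m$. Under the exploratory policy they are uncorrelated, and the learner has to detect $mB$ spikes that are $B$ times smaller. We choose $m$ to make the two routes equally expensive.

\paragraph{Step 1: A query game.}
For $p\ge1$, take a Hadamard matrix of order $2^{\lceil\log_2p\rceil}$. Let $\nu_p$ be the law of the first $p$ entries of a uniformly random row, multiplied by an independent random sign. Then $\nu_p$ is a symmetric law on at most $4p$ points of $\{\pm1\}^p$, and its second-moment matrix is the identity.

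Fix positive integers $L,m,B$ with $L\le s$ and $mB\le s$, and fix $\kappa\in(0,1]$. Put $J=2^{30}As^2$, $D=2^{30}s^2$ and $d_0=LAJD$. Index the coordinates of $\R^{d_0}$ by $(y,a,j,l)\in[L]\times[A]\times[J]\times[D]$. We call $y$ a \emph{leaf} and $(y,a)$ an \emph{arm}. In each of a bounded number of rounds, a player does one of two things.
\begin{itemize}
\item It \emph{visits} a leaf $y$, sees a fresh context $\xi\sim\nu_J$, and then \emph{pulls} an arm $(y,a)$. The query vector $u$ has $u_{(y,a,j,l)}=\xi_j$ for all $j,l$, and is zero on the coordinates of the other arms.
\item It \emph{probes}, and sees a fresh context $\xi\sim\nu_{d_0}$. The query vector is $u=\sqrt\kappa\,\xi$.
\end{itemize}
The player then observes a Bernoulli variable with mean $\frac12+\langle u,\theta\rangle$. Let $\PP_\theta$ be the law of the transcript, including the player's own randomness.

We say that $\theta$ is \emph{planted at} $(y,a)$ if it has at most $mB$ nonzero entries, all of the form $(y,a,\cdot,\cdot)$, and $|\langle u,\theta\rangle|\le1/8$ for every possible query vector. In that case let $f_\theta(\xi)$ be the value of $\langle u,\theta\rangle$ when $(y,a)$ is pulled with context $\xi$. The \emph{gain} of $\theta$ is $g_\theta=\E_{\xi\sim\nu_J}\max\{f_\theta(\xi),0\}$.

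\begin{claim}\label{claim:game}
There is a universal $c_1\le1/48$ such that the following holds for $s\ge256$ and $0<\eps\le\lambda:=c_1/\sqrt\ell$. Fix a player, an arm $(y,a)$, and an event $\cE$ on which
\begin{equation}\label{eq:caps}
\#\{\text{pulls of }(y,a)\}\le\frac m{\eps^2},\qquad
\#\{\text{visits to }y\}\le\frac{Am}{\eps^2},\qquad
\#\{\text{probes}\}\le\frac{mB^2}{\kappa\eps^2}.
\end{equation}
Then some $\theta$ planted at $(y,a)$ has $g_\theta\ge\eps/64$ and $\PP_\theta(\cE)\ge\PP_0(\cE)-1/100$.
\end{claim}

\paragraph{Step 2: Embed the game in a sparse linear MDP.}
Let $S$ be the power of two in $(s/4,s/2]$, let $W$ be an $S\times S$ Hadamard matrix, and let $\cZ$ be a set of $S$ \emph{latent states}. Each $z\in\cZ$ emits a state from a known law $q_z$, and these laws have disjoint supports. A transition first draws a latent state and then draws its emission.

Every state-action pair has a known base law $p(x,a)$ on $\cZ$. There are $Q$ \emph{gates}, and gate $k$ has two exit laws $p_k^+,p_k^-$ on $\cZ$. Some pairs $(x,a)$ are designated as queries to a gate $k$ with a query vector $u$. For these, $p(x,a)=(p_k^++p_k^-)/2$. The next latent state is drawn from $p_k^+$ with probability $\frac12+\langle u,\theta\rangle$, and from $p_k^-$ otherwise. For all other pairs it is drawn from $p(x,a)$. The latent states are as follows.
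\begin{enumerate}
\item The latent states $\zg$ and $\zb$ each emit one absorbing state. The reward $r(x,a)$ is the mass that $p(x,a)$ puts on $\zg$. In particular it is $1$ at $\zg$ and $0$ at $\zb$.
\item Each gate has its own tree of latent states, with out-degree at most $A$ and with $L$ leaves, all at depth $t=\lceil\log_AL\rceil$. Here $L$ is a power of two. The level sizes are $\lceil L/A^i\rceil\le L/2^i$ for $0\le i\le t$, so the tree has fewer than $2L$ nodes. An internal node emits one state, from which the actions lead deterministically to the children and reach all of them. Leaf $y$ emits a state labelled by $\xi\sim\nu_J$. There, action $a$ queries the gate with the vector for a pull of $(y,a)$.
\item The informative latent state $\zi$ emits two kinds of states, each with probability $1/2$. A \emph{jump state} is labelled by a uniform $z\in\cZ$, and all its actions have $p(x,a)=\delta_z$. A \emph{probe state} is labelled by a uniform gate $k$, a context $\xi\sim\nu_{d_0}$ and a uniform sign vector $\chi$ of length $d-S-Qd_0$, all independent. All its actions query gate $k$ with $u=\sqrt\kappa\,\xi$.
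\item Any remaining latent state emits one state, which leads to $\zb$.
\end{enumerate}
Let $u_k(x,a)$ be the query vector if $(x,a)$ queries gate $k$, and zero otherwise. Let $\chi(x)=0$ outside probe states. Define
\[
\phi(x,a)=\big(Wp(x,a),\ u_1(x,a),\dots,u_Q(x,a),\ \chi(x)\big)\in[-1,1]^d.
\]
We will have $QL\le s$, so $S+Qd_0\le2^{61}A^2s^5\le d$. Since $W^\top W=SI$, a state $x'$ emitted by $z$ satisfies
\[
P(x'|x,a)=q_z(x')\Big[\frac1S\langle Wp(x,a),We_z\rangle+\sum_{k=1}^Q\big(p_k^+(z)-p_k^-(z)\big)\langle u_k(x,a),\theta\rangle\Big].
\]
If $\theta$ is zero or planted, this is a valid kernel, and it is $s$-sparse provided that $QmB\le s/2$.

The feature vector of a jump state is a uniform column of $W$, padded with zeros. At a probe state the blocks of $\phi$ have zero cross moments, because $\xi$ and $\chi$ are symmetric and only one gate is queried. Hence, whatever actions are taken,
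\begin{equation}\label{eq:cov}
\E_{x\sim q_{\zi}}\big[\phi(x,a)\phi(x,a)^\top\big]\succeq\frac12\,\mathrm{diag}\Big(I_S,\ \frac\kappa QI_{Qd_0},\ I\Big)\succeq\frac\kappa{2Q}I_d.
\end{equation}

\paragraph{Step 3: The hard instances and their regret.}
Take $Q=1$, $p_1^+=\delta_{\zg}$, $p_1^-=\delta_{\zb}$, $\kappa=16HC$ and $L=S/4$. Then $L\ge\max\{32,s/16\}$, and $\cZ$ has room for the tree and the three special latent states. Add an initial state $x_0$ that is never re-entered. At $x_0$, action $1$ has base law $\frac18\delta_{\zi}+\frac78\delta_{\zb}$, and every other action leads to the root of the tree. Let $\pi_e$ always take action $1$. Applying \eqref{eq:cov} at $h=2$ gives $\sigma_{\min}(\Sigma^{\pi_e})\ge\kappa/(16H)=C$ for every $\theta$.

An episode contains at most one query, and nothing else in it depends on $\theta$. A learner is therefore simulated by a player of the query game with at most $N$ rounds. The number of probes is at most $N_e$, the number of episodes that begin with action $1$.

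Let $\theta$ be planted at $(y,a)$, or let $\theta=0$ with $g_0=0$. Put $H'=H-t-2\ge H/2$. Walking down to $y$ and taking action $a$ exactly when $f_\theta(\xi)>0$ earns $\frac12+H'(\frac12+g_\theta)$, and no policy earns more after walking to $y$. Walking to another leaf earns $\frac12+H'/2$. Taking action $1$ at $x_0$ earns at most $H/8$. Let $b_y(\pi)$ be the probability that $\pi$ walks directly from $x_0$ to $y$, which does not depend on $\theta$. Then
\begin{equation}\label{eq:gap}
v^*-v^\pi\ge\frac H8\,\PP^\pi(a_1=1)+\frac{Hg_\theta}2\big(1-b_y(\pi)\big).
\end{equation}

\paragraph{Step 4: Choose the two scales.}
Write $R=\Psi(\kappa)$. For part (a) set $G=R^2/N$ and $\bar N=R$. For part (b) set $G=\Gamma(\kappa)$ and $\bar N=N$. In both cases \eqref{eq:rates} gives
\begin{equation}\label{eq:G}
G\le s^2A\qquad\text{and}\qquad N\min\Big\{\frac{s^2}{\kappa G},\ \frac{s^3A}{\kappa G^2}\Big\}\ge\bar N.
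\end{equation}
Choose
\[
m=\Big\lceil\frac G{4sA}\Big\rceil,\qquad B=\Big\lfloor\frac s{2m}\Big\rfloor,\qquad\eps=\lambda\min\{1,\sqrt{G/N}\}.
\]
Then $m\le s/2$, $mB\le s/2$, $B\ge s/(4m)$ and $1/m\ge\min\{1,sA/G\}$. Using $\eps^2\le\lambda^2G/N$ and \eqref{eq:G}, we get
\begin{equation}\label{eq:room}
\frac m{\eps^2}\ge\frac N{4\lambda^2sA}\ge\frac1{64\lambda^2}\cdot\frac N{LA},\qquad
\frac{mB^2}{\kappa\eps^2}\ge\frac{s^2N}{16\lambda^2\kappa mG}\ge\frac{\bar N}{16\lambda^2}.
\end{equation}

\paragraph{Step 5: Conclusion.}
We may assume that $\E_0[N_e]\le\bar N$. This is automatic in (b). If it fails in (a), then \eqref{eq:gap} gives regret at least $HR/8$ at $\theta=0$, and we are done.

Draw an arm $(y,a)$ uniformly and independently of the transcript. Under $\PP_0$, its expected number of pulls is at most $N/(LA)$, and the expected number of visits to $y$ is at most $N/L$. By \eqref{eq:room} and Markov's inequality, \eqref{eq:caps} fails with probability at most $144\lambda^2\le1/16$.

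In (a), let $\cE$ be the event that \eqref{eq:caps} holds and $y$ is visited at most $N/2$ times. In (b), let $\cE$ be the event that \eqref{eq:caps} holds and $b_y(\hat\pi)\le1/2$. In each case the extra condition fails for at most one leaf. So some fixed arm has $\PP_0(\cE)\ge1-\frac1{16}-\frac1{32}$.

Claim~\ref{claim:game} now supplies $\theta$ with $g_\theta\ge\eps/64$ and $\PP_\theta(\cE)\ge1/2$. By \eqref{eq:gap}, in (a) we obtain $\E_\theta[R_N]\ge H\eps N/512=\lambda HR/512$. In (b) we obtain $\E_\theta[v^*-v^{\hat\pi}]\ge H\eps/512$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
We place both the reward and the informative state behind a vote over repeated plays of the game.

\paragraph{Step 1: Construct the instances.}
Let $T=\lceil2^{13}\lambda^{-2}\log(100s^2A)\rceil=O(\ell^2)$. Use the embedding above with one gate for each pair $(i,j)$ with $0\le j\le i<T$, so that $Q=O(\ell^4)$. Gate $(i,j)$ stands for $j$ successes in $i$ plays. Episodes start at the root of gate $(0,0)$. The exit $p^+$ of gate $(i,j)$ is the root of $(i+1,j+1)$, and the exit $p^-$ is the root of $(i+1,j)$.

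Here the ``root of $(T,j)$'' means $\frac12(\delta_{\zg}+\delta_{\zi})$ if $j\ge T(\frac12+\frac\lambda{128})$, in which case we say that the episode \emph{passes}. Otherwise it means $\delta_{\zb}$.

Let $L$ be the largest power of two not exceeding $S/(4Q)$. Set $m=\lfloor s/(2Q)\rfloor$, $B=\kappa=1$ and $\eps=\lambda$. For large $c_0$ we have $s\ge256$, $L\ge s/(32Q)\ge2$ and $m\ge s/(4Q)$. The trees use at most $S/2$ latent states, and $T(t+1)+1\le H/2$.

\paragraph{Step 2: An exploratory policy exists.}
Suppose that $\theta$ is planted at $(y,a)$ and $g_\theta\ge\lambda/64$. Let $\pi_e$ walk to leaf $y$ in every tree and take action $a$ exactly when $f_\theta(\xi)>0$. This policy is stationary. Its plays succeed independently with probability at least $\frac12+\frac\lambda{64}$, so by Hoeffding's inequality it passes with probability at least $0.99$. Therefore $v^*\ge H/5$, and \eqref{eq:cov} gives $\sigma_{\min}(\Sigma^{\pi_e})\ge1/(5HQ)$.

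\paragraph{Step 3: The learner does not pass.}
Up to its first pass, the learner is a player that makes no probes and at most $NT$ visits. Under $\PP_0$ all outcomes are fair coins. By Hoeffding's inequality, some episode passes with probability at most $N/(100s^2A)\le0.01$. For a uniformly random arm, \eqref{eq:caps} fails with probability at most
\[
\frac{2NT\lambda^2}{LAm}\le\frac{256\,NT\lambda^2Q^2}{s^2A}=O\Big(\frac{N\ell^9}{s^2A}\Big),
\]
which is at most $0.03$ for large $c_0$.

Let $\cE$ be the event that no episode passes and \eqref{eq:caps} holds. Some arm has $\PP_0(\cE)\ge0.96$, so Claim~\ref{claim:game} gives $\theta$ with $g_\theta\ge\lambda/64$ and $\PP_\theta(\cE)\ge0.95$. An episode that does not pass is rewarded only at its last query, and by at most $1/2$. Thus
\[
\E_\theta[R_N]\ge N\Big(\frac H5-\frac12-\frac H{20}\Big)\ge\frac{HN}8.\qedhere
\]
\end{proof}

\section{Localize-then-eliminate}\label{sec:upper}

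We now give an algorithm that matches Theorem~\ref{thm:lower}. It uses two finite sets.

Call $w\in\R^d$ \emph{admissible} if it is $s$-sparse and $0\le\phi^\top w\le H$ everywhere. Fix a set $\cG$ of admissible vectors such that every admissible $w$ has some $w'\in\cG$ with $\|\phi^\top(w-w')\|_\infty\le H/N$. For each support, the functions $\phi^\top w$ lie in a ball of radius $H$ in a normed space of dimension at most $s$. The volume bound therefore lets us take $|\cG|\le(3dN)^s$.

Given integers $n_0\ge1$ and $0\le m\le s$, let $\rho=c_2s\sqrt{H^3\Lambda/(Cn_0)}$ for a large constant $c_2$, and let $K=(s+1)A$. For $m\ge1$ define
\[
\cU_m=\Big\{\frac\rho m\sum_{i=1}^mz_i:\ z_i\in\{0,\pm e_1,\dots,\pm e_d\}\Big\},\qquad\eps=\rho\sqrt{\frac{2\log(2KN)}m}.
\]
For $m=0$ let $\cU_0=\{0\}$ and $\eps=\rho$. The algorithm has three phases.
\begin{itemize}
\item \textbf{Exploration phase.} Run $\pi_e$ for $Hn_0$ episodes. From each episode keep the transition $(x,a,x')$ at a uniformly random step. Divide these transitions into $H$ folds of size $n_0$.

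\item \textbf{Localization phase.} Set $\cF_{H+1}=\{0\}$. For $h=H,\dots,1$ and each $f\in\cF_{h+1}$, let $\hat w_h(f)$ minimize $\sum(\phi(x,a)^\top w-V_f(x'))^2$ over $w\in\cG$, where the sum is over fold $h$. Then set
\[
\cF_h=\Big\{\Pi_{[0,H-h+1]}\big(r+\phi^\top(\hat w_h(f)+u)\big):\ f\in\cF_{h+1},\ u\in\cU_m\Big\}.
\]

\item \textbf{Elimination phase.} Let $M=\max_h|\cF_h|$, $\iota=\log(8HN^2M^3)$ and $\beta=6H^2\iota$. For $f,g\in\cF_h$ and $f'\in\cF_{h+1}$ define
\[
\cL_h(f,g;f')=\sum\I\big\{|f-g|(x_h,a_h)\ge4\eps\big\}\Big[\big(f(x_h,a_h)-Y\big)^2-\big(g(x_h,a_h)-Y\big)^2\Big],
\]
where $Y=r(x_h,a_h)+V_{f'}(x_{h+1})$ and the sum is over the past episodes of this phase. A sequence $(f_h)\in\prod_h\cF_h$ \emph{survives} if $\cL_h(f_h,g;f_{h+1})\le\beta$ for all $h$ and all $g\in\cF_h$. In each episode, choose the survivor that maximizes the average of $V_{f_1}$ over the past initial states of this phase, and act greedily with respect to it. In the first episode, or if nothing survives, choose any sequence.
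\end{itemize}
We also allow $n_0=0$. In that case the first two phases are skipped, and we use $\cF_h=\{\Pi_{[0,H-h+1]}(r+\phi^\top w):w\in\cG\}$ for $h\le H$, with $\eps=H/N$. The output $\hat\pi$ is the policy of a uniformly random episode of the elimination phase.

\begin{theorem}[\bf Matching upper bound]\label{thm:upper}
Suppose that the MDP is $s$-sparse, that $\pi_e$ is $C$-exploratory, and that the learner knows $s$ and $C$ and can run $\pi_e$. For each of the following bounds, there is a choice of $(n_0,m)$ depending only on $(s,A,C,H,N)$ for which it holds:
\[
\text{(a)}\quad\E[R_N]\le cH^{5/2}\Lambda\,\Psi(C),\qquad\qquad
\text{(b)}\quad\E[v^*-v^{\hat\pi}]\le cH^3\Lambda\sqrt{\Gamma(C)/N}.
\]
The choice $n_0=0$ needs no exploratory policy and gives $\E[R_N]\le cH^2\Lambda s\sqrt{AN}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The last statement shows that the range of $N$ in Theorem~\ref{thm:lock} is optimal up to logarithms and powers of $H$.

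\begin{remark}
Ignore $C$, $H$ and logarithms. Theorems~\ref{thm:lower} and~\ref{thm:upper} then give the following minimax regret.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
minimax regret & range if $A\le s$ & range if $A\ge s$\\\hline
$N$ & $N\le s^{3/2}A^{1/2}$ & $N\le s^2$\\
$s^{2/3}N^{2/3}$ & none & $s^2\le N\le A^3/s$\\
$s^{3/5}A^{1/5}N^{3/5}$ & $s^{3/2}A^{1/2}\le N\le s^4A^3$ & $A^3/s\le N\le s^4A^3$\\
$s\sqrt{AN}$ & $N\ge s^4A^3$ & $N\ge s^4A^3$
\end{tabular}
\end{center}
The choice $m=0$ is the explore-then-commit scheme of \citet{hao2021online}, with best subset selection in place of the Lasso. It attains the second row.
\end{remark}

\begin{remark}
The classes $\cF_h$ are small but misspecified at level $\eps$. Under a change of measure, ordinary least squares can amplify such an error by $\sqrt K$ \citep{amortila2024mitigating}, which would cancel the gain from localization. The indicator in $\cL_h$ prevents this.
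\end{remark}

\section{Comparison with contextual bandits}

Consider a contextual bandit with $A$ actions whose mean reward is $s$-sparse linear and lies in $[0,1]$. Applying the algorithm of \citet{agarwal2012contextual} to a net such as $\cG$ gives regret $\tilde O(\sqrt{sAN})$, with no assumption on conditioning.

\citet{hao2021online} locate the difference between bandits and MDPs in the search for an exploratory policy. Once that policy is available, they obtain the same rate in both models. With few actions there are two separate differences. For $A=2$, polylogarithmic $H$ and $1/C$, and a large polynomial $d$, the number of episodes before regret becomes sublinear is
\[
\underbrace{\tilde O(s)}_{\text{contextual bandit}}\qquad
\underbrace{\tilde\Theta(s^{3/2})}_{\text{MDP, exploratory policy given}}\qquad
\underbrace{\tilde\Theta(s^2)}_{\text{MDP, exploratory policy exists}}.
\]
An MDP lets the learner choose among about $s$ context distributions, and a sparse signal can hide in any one of them. The exploratory policy tests all of them at once, but it sees the signal split into smaller pieces. It therefore recovers a factor $\sqrt s$ out of the factor $s$ that separates the two models.

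\section{Discussion}

We have determined how the minimax regret with an exploratory policy depends jointly on sparsity, conditioning, the number of actions and the number of episodes. Three gaps remain. The upper and lower bounds differ by logarithms and by a power of $H$. The lower bounds require $d\ge c_0A^2s^5$, and smaller dimensions may allow better rates. Finally, our algorithm enumerates exponentially large classes, and we do not know whether the $N^{3/5}$ rate can be attained in polynomial time.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
The rows $P(\cdot|x,a)$ span a space of dimension at most $s$. Among them choose a basis $P_1,P_2,\dots$ of maximal volume. By Cramer's rule, every row is a combination of the $P_i$ with coefficients in $[-1,1]$. Put $\mu(x,a)=\xi_0(x)+\sum_iP_i(x)$. Then $\mu$ has total mass at most $K\le2sA$, and
\begin{equation}\label{eq:cover}
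\PP^\pi(x_h=x,a_h=a)\le\mu(x,a)\qquad\text{for all }\pi,h,x,a.
\end{equation}
The measure $\mu$ is used only in the analysis.

Call $(\cF_h)$ \emph{$\eps$-complete} if for every $h$ and every $f\in\cF_{h+1}$ there is $f^\sharp\in\cF_h$ with $\mu(|f^\sharp-\cT f|>\eps)\le1/N$. The next two lemmas are proved in Appendices~\ref{app:local} and~\ref{app:elim}.

\begin{lemma}\label{lem:local}
If $n_0=0$, the classes are $\eps$-complete. If $1\le n_0\le N/H$, they are $\eps$-complete with probability at least $1-1/N$. When $m=0$, on the same event $|f^\sharp-\cT f|\le\rho$ everywhere.
\end{lemma}

\begin{lemma}\label{lem:elim}
Given $\eps$-complete classes, the expected regret of an elimination phase of at most $N$ episodes is $O\big(H^2\sqrt{KN\iota\log(2N)}+H\eps N\big)$.
\end{lemma}

The exploration phase costs at most $H^2n_0$. This also bounds the entire regret if $Hn_0\ge N$. The failure event of Lemma~\ref{lem:local} costs at most $H$ in expectation. We bound the regret of the elimination phase in three cases.
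\begin{enumerate}
\item[(I)] Let $n_0\ge1$ and $m=0$. Each $\cF_h$ is a singleton, and Lemma~\ref{lem:residual} bounds the loss per episode by $2H\rho$. The regret is $O(H^{5/2}\Lambda sN/\sqrt{Cn_0})$.
\item[(II)] Let $n_0\ge1$ and $1\le m\le s$. Then $M\le(2d+1)^{mH}$, so $\iota=O(Hm\Lambda)$. By Lemma~\ref{lem:elim}, the regret is
\[
O\Big(H^{5/2}\Lambda\Big[\sqrt{sAmN}+\frac{sN}{\sqrt{Cn_0m}}\Big]\Big).
\]
Together with the exploration cost, this is \eqref{eq:tradeoff}.
\item[(III)] Let $n_0=0$. Then $\iota=O(s\Lambda)$ and $\eps=H/N$, so the regret is $O(H^2\Lambda s\sqrt{AN})$.
\end{enumerate}

For (a), let $R=\Psi(C)\ge1$ and consider which term of \eqref{eq:rates} attains the minimum. For the first term there is nothing to prove. For the second, use (I) with $n_0=\lceil R\rceil$. For the fourth, use (III).

For the third we have $R^5=s^3AN^3/C$. Comparing with the second and fourth terms gives $1\le R^2/(sAN)\le s$. Use (II) with $n_0=\lceil R\rceil$ and $m=\lceil R^2/(sAN)\rceil$. Then $\sqrt{sAmN}\le\sqrt2R$, and
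\[
\frac{sN}{\sqrt{Cn_0m}}\le\sqrt{\frac{s^3AN^3}{CR^3}}=R.
\]

For (b), we may assume $N\ge2H$, since otherwise the bound exceeds $H$. Use (III) if $\Gamma(C)=s^2A$. Otherwise take $n_0=\lfloor N/(2H)\rfloor$, and use (I) if $\Gamma(C)=s^2/C$. In the remaining case $1\le\sqrt{s/(AC)}\le s$, and we use (II) with $m=\lceil\sqrt{s/(AC)}\rceil$. In every case the elimination phase has at least $N/2$ episodes and expected regret $O(H^3\Lambda\sqrt{\Gamma(C)N})$. Dividing by its length proves (b).
\end{proof}

\section{Additional proofs}

\subsection{Proof of Claim~\ref{claim:game}}\label{app:game}

\begin{proof}
Stop the player just before it would violate \eqref{eq:caps}, and declare that $\cE$ fails in that case. This does not change the probability of $\cE$ under any model. So we may assume that \eqref{eq:caps} always holds.

\paragraph{Step 1: The prior.}
Let $\gamma=\eps/\sqrt m$. For $i\in[m]$ and $b\in[B]$, draw $\sigma_i\in\{\pm1\}$, $j_i\in[J]$ and $l_{ib}\in[D]$ uniformly and independently. Set
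\[
\theta^{(i)}=\frac{\gamma\sigma_i}B\sum_{b=1}^Be_{(y,a,j_i,l_{ib})},\qquad\theta=\sum_{i=1}^m\theta^{(i)}.
\]
Then $f_\theta(\xi)=\gamma\sum_i\sigma_i\xi_{j_i}$. For a query vector $u$ let $X_i(u)=\sum_{i'\le i}\langle u,\theta^{(i')}\rangle$. Call the draw \emph{good} if $|X_i(u)|\le1/8$ for all $i$ and $u$, and $g_\theta\ge\eps/64$. A good $\theta$ is planted at $(y,a)$.

For fixed $u$, the increments of $X_i(u)$ are independent, centered and bounded by $\gamma$. At most $4J+4d_0\le8d_0$ query vectors are nonzero on the coordinates of the arm. By the maximal form of Hoeffding's inequality, the first requirement fails with probability at most $16d_0\exp(-1/(128\eps^2))$. Since $\log d_0=O(\ell)$, this is at most $10^{-3}$ when $c_1$ is small.

The $j_i$ are distinct except with probability $m^2/J\le2^{-30}$, and when they are distinct $\E_\xi f_\theta^2=\eps^2$. Averaging over the signs gives $\E\,\E_\xi f_\theta^4\le3\eps^4$, so $\E_\xi f_\theta^4\le1024\eps^4$ except with probability $3/1024$. When both hold, the symmetry of $\nu_J$ and H\"older's inequality give
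\[
2g_\theta=\E_\xi|f_\theta|\ge\frac{(\E_\xi f_\theta^2)^{3/2}}{(\E_\xi f_\theta^4)^{1/2}}\ge\frac\eps{32}.
\]
The draw is therefore good with probability at least $0.995$.

\paragraph{Step 2: Intermediate models.}
Conditioning on a good draw would destroy independence, so we stop the sums instead. Let $\alpha_i(u)=\I\{|X_{i'}(u)|\le1/8\text{ for all }i'<i\}$. The \emph{stopped model} answers the query $u$ with mean
\[
\frac12+\sum_{i=1}^m\alpha_i(u)\langle u,\theta^{(i)}\rangle.
\]
For a good draw this is the true model.

We move from the constant mean $1/2$ to the stopped model by adding one term at a time, in two stages.
\begin{enumerate}
\item For $i=1,\dots,m$, add $\gamma\sigma_i\alpha_i(u)\xi_{j_i}$ to the mean of pulls of $(y,a)$.
\item For $(i,b)$ in lexicographic order, add $(\gamma\sqrt\kappa/B)\sigma_i\alpha_i(u)\xi_{(y,a,j_i,l_{ib})}$ to the mean of probes.
\end{enumerate}
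Every intermediate mean lies within $1/8+\gamma\le1/4$ of $1/2$.

For a step of the first stage, condition on all signs and on $j_1,\dots,j_{i-1}$. For a step of the second stage, condition on all signs, all the $j$'s and the earlier $l$'s. In either case the model before the step is then fixed, and so is $\alpha_i$ on the relevant queries. The new index is still uniform.

Each step thus has the following form. An index $j$ is uniform on a set of size $p$. A fresh context, whose relevant part $\xi\in\{\pm1\}^p$ has identity second moment, is drawn at most $n$ times. In at most $\eta^{-2}$ of these rounds, which the player may select after seeing $\xi$, the mean is shifted by $\eta\alpha\xi_j$. Here $|\alpha|\le1$, and $\alpha$ does not depend on $j$. By \eqref{eq:caps}, the parameters are
\[
(p,\eta,n\eta^2)=(J,\gamma,A)\ \text{ in the first stage},\qquad
(p,\eta,n\eta^2)=(D,\gamma\sqrt\kappa/B,1)\ \text{ in the second}.
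\]

\paragraph{Step 3: The cost of one step.}
Take expectations under the model before the step. Let $Z_{j,k}$ be the likelihood ratio of the model with index $j$, after the $k$th round in which such a context is drawn. If there are fewer than $k$ such rounds, it keeps its final value. Write $Y$ for the outcome of that round and $\bar p\in[1/4,3/4]$ for its mean. Set $\alpha=0$ if the round is not selected or does not occur. Then
\[
Z_{j,k}=Z_{j,k-1}\Big(1+\eta\alpha\xi_j\frac{Y-\bar p}{\bar p(1-\bar p)}\Big).
\]
Given everything before $Y$, the last factor has mean $1$ and second moment at most $\exp(\frac{16}3\eta^2\alpha^2)$. So $Z_{j,k}^2\exp(-\frac{16}3\eta^2\sum\alpha^2)$ is a supermartingale, where the sum is over the first $k$ rounds. Since $\eta^2\sum\alpha^2\le1$, we get $\E Z_{j,k}^2\le e^{16/3}$.

The likelihood ratio of the mixture over $j$ is the martingale $\bar Z_k=p^{-1}\sum_jZ_{j,k}$. Bounding $\alpha^2$ by $1$ removes the player's choice, after which we can average over the fresh context:
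\[
\E(\bar Z_k-\bar Z_{k-1})^2\le\frac{16}3\eta^2\,\E\Big(\frac1p\sum_jZ_{j,k-1}\xi_j\Big)^2
=\frac{16\eta^2}{3p^2}\sum_j\E Z_{j,k-1}^2\le\frac{1105\,\eta^2}p.
\]
Martingale increments are orthogonal, so the final ratio satisfies $\E(\bar Z-1)^2\le1105\,n\eta^2/p$. The step therefore changes the law of the transcript by at most $\frac12\E|\bar Z-1|\le17\sqrt{n\eta^2/p}$ in total variation. By convexity, the same bound holds after removing the conditioning.

\paragraph{Step 4: Summing the steps.}
The total variation distance between $\PP_0$ and the mixture of stopped models is at most
\[
17m\sqrt{A/J}+17mB/\sqrt D\le34\cdot2^{-15}<0.002.
\]
Discarding the draws that are not good gives $\E[\I\{\text{good}\}\PP_\theta(\cE)]\ge\PP_0(\cE)-0.007$. Hence some good draw has the required property.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
For $f\in\cF_{h+1}$ let $w(f)=\sum_x\psi(x)V_f(x)$. This vector is admissible, and $\cT f=r+\phi^\top w(f)$ takes values in $[0,H-h+1]$. Projecting onto this interval cannot increase the distance to $\cT f$. The case $n_0=0$ now follows from the definition of $\cG$, so let $n_0\ge1$.

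\paragraph{Step 1: Locate each backup in $\ell_1$.}
The class $\cF_{h+1}$ is independent of fold $h$ and has at most $(2d+1)^{sH}$ elements. The transitions in a fold are i.i.d., and their features have second moment $\Sigma^{\pi_e}$. Write $\Delta_w=\phi^\top(w-w(f))$ and $\zeta=V_f(x')-\phi(x,a)^\top w(f)$, and let
\[
\iota'=\log\big(3HN|\cG|(2d+1)^{sH}\big)=O(Hs\Lambda).
\]
With probability at least $1-1/N$, Lemma~\ref{lem:conc}(i) holds for $\Delta_w\zeta$ and Lemma~\ref{lem:conc}(ii) holds for $\Delta_w^2/H^2$, both at level $\iota'$, for all $h$, $f\in\cF_{h+1}$ and $w\in\cG$.

Let $\hat w=\hat w_h(f)$, and let $w'\in\cG$ satisfy $|\Delta_{w'}|\le H/N$. Since $\hat w$ minimizes the squared error, $\sum(\Delta_{\hat w}^2-2\Delta_{\hat w}\zeta)\le\sum(\Delta_{w'}^2-2\Delta_{w'}\zeta)$. By (i),
\[
\frac34\sum\Delta_{\hat w}^2\le\frac54\sum\Delta_{w'}^2+4H^2\iota'\le\frac{21}4H^2\iota'.
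\]
By (ii), the vector $z=w(f)-\hat w$ then satisfies $z^\top\Sigma^{\pi_e}z\le16H^2\iota'/n_0$.

This vector is $2s$-sparse. If $I$ indexes its $s$ largest entries in absolute value, then $\|z_{I^c}\|_1\le\|z_I\|_1$. Since $\pi_e$ is $C$-exploratory, for large $c_2$ we get
\[
\|z\|_1\le2\sqrt s\,\|z_I\|_2\le8H\sqrt{\frac{s\iota'}{Cn_0}}\le\rho.
\]
As $\|\phi\|_\infty\le1$, this settles the case $m=0$.

\paragraph{Step 2: Sparsify.}
Let $m\ge1$. Draw $z_1,\dots,z_m$ independently, each equal to $\mathrm{sign}(\langle z,e_j\rangle)e_j$ with probability $|\langle z,e_j\rangle|/\rho$, and to $0$ with the remaining probability. Then $u=\frac\rho m\sum_iz_i$ lies in $\cU_m$ and has mean $z$. For each $(x,a)$, Hoeffding's inequality gives
\[
\PP\big(|\phi(x,a)^\top(u-z)|>\eps\big)\le2\exp\Big(-\frac{m\eps^2}{2\rho^2}\Big)=\frac1{KN}.
\]
Integrating against $\mu$ shows that some $u\in\cU_m$ has $\mu(|\phi^\top(u-z)|>\eps)\le1/N$. Take $f^\sharp$ to be the corresponding element of $\cF_h$.
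\end{proof}

\subsection{Proof of Lemma~\ref{lem:elim}}\label{app:elim}

\begin{proof}
The argument follows \citet{amortila2024mitigating} and \citet{xie2023role}, with an extra term for the exceptional sets. Number the episodes of the phase from $1$. Let $f^n$ be the sequence chosen in episode $n$, and let $\omega_h^n$ be the law of $(x_h,a_h)$ in that episode given the past. Write $\Delta_{f,g}=(f-g)\I\{|f-g|\ge4\eps\}$.

\paragraph{Step 1: The good event.}
For every $h$, $f,g\in\cF_h$ and $f'\in\cF_{h+1}$, apply Lemma~\ref{lem:conc}(i) to $\Delta_{f,g}\zeta$, where $\zeta=Y-[\cT f'](x_h,a_h)$. Apply Lemma~\ref{lem:conc}(ii) to $\Delta_{f,g}^2/H^2$.

For every $h$ and $f'$, apply Lemma~\ref{lem:conc}(iii) to the indicator of the \emph{exceptional set} $\{|f'^\sharp-\cT f'|>\eps\}$. By \eqref{eq:cover}, each episode enters this set at step $h$ with probability at most $1/N$. So the set is entered at most $2+\iota\le2\iota$ times.

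Finally, for every $n\ge2$ and $f_1\in\cF_1$, apply Hoeffding's inequality to the average of $V_{f_1}$ over $n-1$ initial states, with deviation $\tau_n=H\sqrt{\iota/(2(n-1))}$.

All these bounds hold together with probability at least $1-(4HM^3+2NM)e^{-\iota}\ge1-1/N$. The complement contributes at most $H$ to the expected regret. We work on the good event from now on.

\paragraph{Step 2: The test.}
Let $f=f'^\sharp$, let $g\in\cF_h$ and write $\Delta=\Delta_{f,g}$. A term of $\cL_h(f,g;f')$ equals
\[
-\Delta^2+2\Delta(f-\cT f')-2\Delta\zeta.
\]
Outside the exceptional set, the middle term is at most $2|\Delta|\eps\le\Delta^2/2$. Inside it, that term is at most $\Delta^2/2+2H^2$. Summing over the past episodes gives
\begin{equation}\label{eq:test}
\cL_h(f'^\sharp,g;f')\le\beta-\frac14\sum\Delta^2.
\end{equation}
In particular, the sequence defined by $f^\circ_{H+1}=0$ and $f_h^\circ=(f_{h+1}^\circ)^\sharp$ always survives.

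Now let $\Delta_h^n=\Delta_{f_h^n,(f_{h+1}^n)^\sharp}$. The statistic $\cL_h$ is antisymmetric in its first two arguments, and $f^n$ survives. So \eqref{eq:test} bounds the sum of $(\Delta_h^n)^2$ over the past episodes by $8\beta$. By Lemma~\ref{lem:conc}(ii),
\begin{equation}\label{eq:past}
\sum_{k<n}\E_{\omega_h^k}\big[(\Delta_h^n)^2\big]\le98H^2\iota.
\end{equation}

\paragraph{Step 3: Optimism.}
By \eqref{eq:cover}, $\E^\pi|f^\sharp-\cT f|(x_h,a_h)\le\eps+H/N$ for every policy $\pi$ and every $f\in\cF_{h+1}$. Lemma~\ref{lem:residual}, applied to $f^\circ$ and an optimal policy, gives $\E_{\xi_0}V_{f_1^\circ}\ge v^*-H(\eps+H/N)$. For $n\ge2$, the choice of $f^n$ gives $\E_{\xi_0}V_{f_1^n}\ge\E_{\xi_0}V_{f_1^\circ}-2\tau_n$. We also have the pointwise bound
\[
f_h^n-\cT f_{h+1}^n\le|\Delta_h^n|+4\eps+|(f_{h+1}^n)^\sharp-\cT f_{h+1}^n|.
\]
The equality case of Lemma~\ref{lem:residual} now yields
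\begin{equation}\label{eq:episode}
v^*-v^{\pi_n}\le6H\eps+\frac{2H^2}N+2\tau_n+\sum_{h=1}^H\E_{\omega_h^n}|\Delta_h^n|.
\end{equation}

\paragraph{Step 4: Change of measure.}
Fix $h$ and drop it from the notation. Let $\Omega^n=\sum_{k<n}\omega^k$. We split $\sum_n\sum_{x,a}\omega^n|\Delta^n|$ according to whether $\Omega^n(x,a)<\mu(x,a)$.

Since $\omega^n\le\mu$, the terms with $\Omega^n<\mu$ carry total weight at most $\min\{2K,N\}$. They contribute at most $2H\sqrt{KN}$.

For the other terms $\omega^n/\Omega^n\le1$, so $\omega^n/\Omega^n\le2\log(\Omega^{n+1}/\Omega^n)$. Telescoping and using $\omega^n\le\mu$, the sum of $(\omega^n)^2/\Omega^n$ over these terms is at most $2K\log N$. By the Cauchy--Schwarz inequality and \eqref{eq:past}, they contribute at most
\[
\sqrt{2K\log N}\Big(\sum_n\sum_{x,a}\Omega^n(\Delta^n)^2\Big)^{1/2}\le14H\sqrt{KN\iota\log N}.
\]
The first episode costs at most $H$, and $\sum_n\tau_n=O(H\sqrt{N\iota})$. Summing \eqref{eq:episode} over $n$ completes the proof.
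\end{proof}

\section{Supporting lemmas}

Both lemmas are standard.

\begin{lemma}[Martingale bounds]\label{lem:conc}
Let $\iota>0$. Suppose that, given a past that determines $\Delta_k$, the variable $\zeta_k$ has mean zero and lies in an interval of length $H$. Let $U_k\in[0,1]$ be an adapted sequence with conditional means $\bar U_k$. Each of the following holds simultaneously for all $n$, with the stated probability.
\begin{enumerate}
\item[(i)] $2|\sum_{k\le n}\Delta_k\zeta_k|\le\frac14\sum_{k\le n}\Delta_k^2+2H^2\iota$, with probability at least $1-2e^{-\iota}$.
\item[(ii)] $\sum_{k\le n}\bar U_k\le2\sum_{k\le n}U_k+2\iota$, with probability at least $1-e^{-\iota}$.
\item[(iii)] $\sum_{k\le n}U_k\le2\sum_{k\le n}\bar U_k+\iota$, with probability at least $1-e^{-\iota}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The exponentials of $\sum(\pm\Delta_k\zeta_k-\Delta_k^2/8)/H^2$, of $\sum(\bar U_k/2-U_k)$ and of $\sum(U_k-2\bar U_k)$ are supermartingales. For the first this is Hoeffding's lemma. For the other two, use $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. Now apply Ville's inequality.
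\end{proof}

\begin{lemma}[Bellman residuals]\label{lem:residual}
For any functions $f_1,\dots,f_H$, with $f_{H+1}=0$, and any policy $\pi$,
\[
\E_{\xi_0}V_{f_1}-v^\pi\ge\sum_{h=1}^H\E^\pi\big[(f_h-\cT f_{h+1})(x_h,a_h)\big].
\]
Equality holds if $\pi$ is greedy with respect to $(f_h)$.
\end{lemma}

\begin{proof}
The $h$th summand is at most $\E^\pi[V_{f_h}(x_h)-r(x_h,a_h)-V_{f_{h+1}}(x_{h+1})]$, with equality for the greedy policy. These terms telescope.
\end{proof}

\end{document}
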